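\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Dini threshold for continuum limits of ranks within planar Pareto fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nondominated sorting splits a planar point set into Pareto fronts. Abbasi, Calder and Oberman conjectured that, for independent samples from a continuous density, the rescaled rank of a point \emph{within} its front converges uniformly to the solution of a transport equation. They used the normalized rank to classify anomalies. We show that this convergence holds for all positive densities on the unit square with a given concave modulus of continuity $\omega$ if and only if $\int_0^1\omega(r)\,dr/r<\infty$. Whenever the integral diverges, we construct such a density, arbitrarily close to the uniform one, for which the limit fails everywhere. Almost surely, in every open set the smallest normalized rank tends to $0$ and the largest tends to $1$, and the transport equation has no continuous weak solution. Whenever the integral converges, we prove that the equation has a unique continuous weak solution, and that the rescaled ranks converge to it uniformly with probability one.
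\end{abstract}

\section{Introduction}

Data scored by several criteria are often ranked by dominance. One removes the coordinatewise minimal points, then the minimal points of what remains, and so on. This procedure is called \emph{nondominated sorting} and its layers are the \emph{Pareto fronts}. It is a standard tool in multiobjective optimization~\cite{deb} and has been applied to anomaly detection~\cite{hsiao}. For a large random sample, the index of the front through a point is described by a Hamilton-Jacobi equation~\cite{ceh14}, and solving this equation gives a fast substitute for sorting~\cite{ceh15}.

With two criteria, each front is itself linearly ordered, and the position of a point in this order says which criterion is responsible for its depth. Abbasi, Calder and Oberman~\cite{aco} derived a transport equation for this position by a heuristic argument. They conjectured that it gives the uniform limit for samples from a continuous density, checked this numerically for the uniform density, and built an anomaly classifier on it. They left open both the limit and the existence and uniqueness of weak solutions.

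For the Hamilton-Jacobi limit, continuity of the density is enough. Our first aim is to show that for the transport limit it is not. Given any modulus of continuity that fails the Dini condition, we construct in Theorem~\ref{thm:counter} a nearly uniform density with that modulus for which every open set eventually contains sample points ranked near the start of their fronts and sample points ranked near the end. The main step is a statement about smooth densities. An arbitrarily small uniform perturbation can move the continuum classification score at any interior point as close as we like to $0$ or to $1$ (Proposition~\ref{prop:unstable}). Hence the maximum norm stability estimate behind the convergence rate in~\cite[Theorem 2]{aco} has no counterpart for classification.

Our second aim is to show that the example is optimal. In Theorem~\ref{thm:limit} we prove the conjectured convergence for every positive Dini continuous density. This includes all positive H\"older densities, and nothing is assumed about the smoothness of the Hamilton-Jacobi solution. For the modulus $(\log 1/r)^{-\alpha}$, the conjectured convergence therefore holds when $\alpha>1$ and can fail when $\alpha\le1$.

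The threshold has a simple explanation. The number of points on a front is governed by a length that \emph{decreases} when the front is wrinkled. A change of size $\theta^2$ in the density can produce wrinkles of slope $\theta$, and these shorten the front by a fraction of order $\theta^2$. Each dyadic scale $r$ can thus cost a fraction $\omega(r)$ of the length, and the Dini condition says that these costs are summable.

Section~\ref{sec:prev} recalls the conjecture and the results that we use. Section~\ref{sec:main} states the two theorems. We construct the counterexample in Section~\ref{sec:counter}, prove convergence in Section~\ref{sec:conv}, and list some open questions in Section~\ref{sec:con}.

\section{Previous work}\label{sec:prev}

\subsection{Nondominated sorting}

We write $x\leqq y$ if $x_1\le y_1$ and $x_2\le y_2$, and say that $x$ is \emph{strictly below} $y$ if both inequalities are strict. A \emph{chain} is a totally ordered set, and an \emph{antichain} is a set with no two comparable points. Rectangles have sides parallel to the axes, $[x,y)=[x_1,y_1)\times[x_2,y_2)$, and $|Q|$ is the area of $Q$. The positive constants $c,C$ may change from line to line.

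Throughout, $f$ is a continuous probability density on $[0,1]^2$ with $0<m\le f\le M$, and $\mu=f\,dx$. Let $X_1,X_2,\dots$ be \emph{i.i.d.}~with law $\mu$, and let $\F_1,\F_2,\dots$ be the Pareto fronts of $S_n=\{X_1,\dots,X_n\}$. Let $U_n(x)$ be the length of a longest chain among the sample points $X_i\leqq x$. Then $X_i\in\F_k$ exactly when $U_n(X_i)=k$. The next result is due to Calder, Esedo\=glu and Hero~\cite{ceh14}. The variational formula goes back to Deuschel and Zeitouni~\cite{dz}.

\begin{theorem}[Limit of the Pareto Depth]\label{thm:hj}
Almost surely, $n^{-1/2}U_n\to u$ uniformly on $[0,1]^2$, where
\begin{equation}\label{eq:var}
u(x)=\sup_\gamma\ 2\int\sqrt{f(\gamma)\,\gamma_1'\gamma_2'}
\end{equation}
and the supremum is over nondecreasing piecewise $C^1$ curves in $[0,x_1]\times[0,x_2]$. The function $u$ is continuous. It is the unique nondecreasing viscosity solution of $u_{x_1}u_{x_2}=f$ that vanishes on the axes.
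\end{theorem}

Cook and Calder~\cite{cook} proved rates in Theorem~\ref{thm:hj} for Lipschitz and $C^2$ densities, and Bou-Rabee and Morfe~\cite{bm} extended it to other planar peeling procedures. These results locate the fronts but do not count the points on an individual front.

\subsection{Ordering within the fronts}

Set $\F_0=\emptyset$ and $0/0=0$, and define for $x\in[0,1]^2$
\[
V_n(x)=\#\{y\in\F_{U_n(x)}:y_1\le x_1\},\qquad W_n(x)=\frac{V_n(x)}{\#\F_{U_n(x)}}.
\]
At a sample point these are the rank within the front and the normalized rank introduced in~\cite{aco}. The conjecture of~\cite[Section 3]{aco} is that $n^{-1/2}V_n$ converges uniformly, with probability one, to a solution of
\begin{equation}\label{eq:T}
\boxed{\left\{\begin{aligned}
u_{x_2}v_{x_1}-u_{x_1}v_{x_2}&=f&&\text{in }(0,1)^2,\\
v&=0&&\text{on }\{x_2=1\},
\end{aligned}\right.}
\end{equation}
and that $W_n$ converges to the function $w$ obtained on dividing $v$ by its value at the right end of the level curve of $u$. The classifier in~\cite{aco} compares averages of $w$ with $1/2$. As noted there, $w$ is discontinuous at $(1,1)$ already for $f=1$, so $W_n$ can converge only locally uniformly.

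When $f=1$ the fronts are the piles of patience sorting, whose sizes were studied by Aldous and Diaconis~\cite{ad99}. They also analyzed the local equilibrium of the associated particle system~\cite{ad95}. We know of no published proof or disproof of the conjecture.

Our arguments borrow several ideas. One-sided bounds on second differences for eikonal equations with H\"older coefficients appear in Cannarsa and Cardaliaguet~\cite{cc}. Square summability of normalized second differences is the classical threshold between absolutely continuous and singular behavior of monotone functions; see Carleson~\cite{carleson} and Kahane~\cite{kahane}. Our wrinkles come from a bounded variant of a Riesz product and are added one scale at a time, in the spirit of Nash~\cite{nash}. The comparison with a stationary process by crossing paths follows Cator and Pimentel~\cite{cp}.

\subsection{Chains of Poisson points}

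Given a point set, let $L(Q)$ be the length of its longest chain in $Q$. We use two facts about a Poisson process of unit intensity. First, for every rectangle $Q$ and every $s>0$,
\begin{equation}\label{eq:conc}
\P\left(\big|L(Q)-2\sqrt{|Q|}\big|\ge s\right)\le C\exp\left(-\frac{cs^2}{\sqrt{|Q|}+s}\right).
\end{equation}
This combines Talagrand's concentration inequality about the median for $N$ uniform points~\cite[Section 7.1]{tal}, the estimate $2\sqrt N+O(N^{1/6})$ for that median~\cite{bdj}, and the Poisson tail bound for $N$. By reflection it also holds for antichains.

The second fact is the Burke property of Cator and Groeneboom~\cite{cg}. Restrict the process to a quadrant $o+(0,\infty)^2$. Add independent Poisson processes of \emph{sources}, with rate $\lambda$, on the horizontal side and of \emph{sinks}, with rate $1/\lambda$, on the vertical side. Let $G(x)$ be the length of a longest chain of all these points strictly below $x$. Then the jumps of $G$ on the top and right sides of a rectangle with lower corner $o$ form independent Poisson processes of rates $\lambda$ and $1/\lambda$. Applying this column by column gives the form that we need:
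\begin{itemize}
\item[(B)] Along a fixed path in the quadrant made of finitely many rightward and downward segments, of total lengths $a$ and $b$ respectively, the total variation of $G$ is Poisson with mean $\lambda a+b/\lambda$.
\end{itemize}

\section{The Dini threshold}\label{sec:main}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega>0$ elsewhere. It is \emph{Dini} if $\int_0^1\omega(r)\,dr/r<\infty$. We write
\[
[f]_\omega=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)},\qquad \|f\|_\omega=\|f\|_\infty+[f]_\omega.
\]

Since $u$ need not be differentiable, we read \eqref{eq:T} in integrated form. A \emph{weak solution} is a function $v\in C([0,1]^2)$ that vanishes on $\{x_2=1\}$ and satisfies
\begin{equation}\label{eq:weak}
\oint_{\partial Q}v\,du=\mu(Q)\quad\text{for every rectangle }Q\subset[0,1]^2.
\end{equation}
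The Stieltjes integral is taken counterclockwise, and exists because $u$ is monotone on each side. For smooth $u$ and $v$, Green's theorem shows that \eqref{eq:weak} is equivalent to the PDE in \eqref{eq:T}.

\begin{theorem}[Counterexample]\label{thm:counter}
Let $\omega$ be a modulus that is not Dini, and let $\eps>0$. There is a positive probability density $f$ on $[0,1]^2$ with $\|f-1\|_\omega\le\eps$ for which the following hold.
\begin{enumerate}
\item[(i)] Almost surely, for every nonempty open set $O\subset(0,1)^2$,
\[
\min_{S_n\cap O}W_n\longrightarrow0\quad\text{and}\quad\max_{S_n\cap O}W_n\longrightarrow1.
\]
\item[(ii)] Almost surely, neither $n^{-1/2}V_n$ nor $W_n$ has a subsequence that converges uniformly on some nonempty open set, even to a discontinuous function.
\item[(iii)] Equation \eqref{eq:T} has no weak solution.
\end{enumerate}
\end{theorem}

To state the converse we need a formula for the limit. We use the rotated coordinates
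\[
\tau=\tfrac12(x_1+x_2),\qquad\sigma=\tfrac12(x_1-x_2).
\]
By \eqref{eq:var},
\begin{equation}\label{eq:growth}
u(x)\ge u(y)+2\sqrt{m\,|[y,x)|}\qquad\text{whenever }y\leqq x.
\end{equation}
So no point of a level set is strictly below another. Put $t_*=u(1,1)$. For $0<t<t_*$, the set $\{u=t\}\cap(0,1)^2$ is therefore the graph $\tau=g_t(\sigma)$ of a $1$-Lipschitz function on an open interval $I_t\ni0$. It runs from the top side of the square to the right side. All level sets have area zero.

Let $\ell_t$ be the measure on this graph given by
\[
d\ell_t=\sqrt{f\,|dx_1\,dx_2|}=\sqrt{f\,(1-g_t'^2)}\,d\sigma,
\]
and let $\ell_t=0$ for $t\notin(0,t_*)$. The Cauchy-Schwarz inequality gives $\ell_t(Q)\le\sqrt{M|Q|}$ for rectangles, so $\ell_t$ charges no horizontal or vertical line. Define
\begin{equation}\label{eq:vw}
v(x)=\ell_{u(x)}\big(\{y:y_1\le x_1\}\big),\qquad w(x)=\frac{v(x)}{\ell_{u(x)}([0,1]^2)}.
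\end{equation}
For $f=1$ this gives $v=-\sqrt{x_1x_2}\log x_2$, the solution found in~\cite{aco}.

\begin{theorem}[Continuum Limit]\label{thm:limit}
Let $\omega$ be a Dini modulus and let $f$ be a positive probability density on $[0,1]^2$ with $\|f\|_\omega<\infty$. Then $v$ in \eqref{eq:vw} is the unique weak solution of \eqref{eq:T}, and $w$ is well defined and continuous on $\{0<u<t_*\}$. Almost surely,
\[
n^{-1/2}V_n\longrightarrow v\quad\text{uniformly on }[0,1]^2,
\]
and $W_n\to w$ uniformly on compact subsets of $\{0<u<t_*\}$.
\end{theorem}

The set $\{0<u<t_*\}$ contains the open square. Note that the two theorems classify moduli. We do not claim that the limit fails for each individual density that is not Dini continuous.

\subsection{Weak solutions}

The following lemma is used for both theorems. It needs only that $f$ is continuous and positive.

\begin{lemma}\label{lem:mass}
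Equation \eqref{eq:T} has at most one weak solution. Any weak solution $v$ satisfies, for $x\in(0,1)^2$,
\begin{equation}\label{eq:mass}
\int_{x_2}^1v(x_1,\cdot)\,du(x_1,\cdot)=\mu\{y:y_1\le x_1,\ u(y)\ge u(x)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t=u(x)$. Take points $x^0,\dots,x^N=x$ in order along the level curve, with $x^0$ on the top side. Let $Q_i$ be the rectangle with opposite corners $x^{i-1}$ and $x^i$, and let $\xi^i$ be its upper right corner. A nondecreasing curve from $0$ to $\xi^i$ enters $Q_i$ through the left or bottom side, where $u\le t$. Hence $u(\xi^i)-t\le2\sqrt{M|Q_i|}$, and by Cauchy-Schwarz
\[
\sum_i\big(u(\xi^i)-t\big)\le2\sqrt M.
\]
Along the path from $x^{i-1}$ to $\xi^i$ to $x^i$, the function $u$ rises and then falls by $u(\xi^i)-t$. So the integral of $v\,du$ along the whole zigzag is at most $2\sqrt M\max_i\operatorname{osc}_{Q_i}v$ in absolute value.

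Now add \eqref{eq:weak} over the rectangles $[x^{i-1}_1,x^i_1]\times[x^{i-1}_2,1]$. The boundary terms add up to the zigzag integral plus the left side of \eqref{eq:mass}. Letting the mesh tend to zero gives \eqref{eq:mass}.

If two weak solutions differ, their difference has a strict sign on a closed square in $(0,1)^2$, say of side $b$. By \eqref{eq:mass}, $u$ is constant on each vertical segment of that square. By \eqref{eq:growth}, $u$ then increases by at least $2\sqrt{mab}$ on each horizontal step of length $a$. Adding $b/a$ such steps and letting $a\to0$ gives a contradiction.
\end{proof}

\section{Construction of the counterexample}\label{sec:counter}

In this section $\omega$ is not Dini, so $\omega(r)/r\to\infty$ as $r\to0$. By concavity, a smooth function $E$ on $\R^2$ satisfies
\begin{equation}\label{eq:interp}
[E]_\omega\le2K\quad\text{if}\quad|E|\le K\omega(h)\text{ and }|\nabla E|\le K\omega(h)/h\text{ for some }h>0.
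\end{equation}
In particular, functions that tend to zero uniformly with bounded gradients tend to zero in $\|\cdot\|_\omega$.

We will construct $u$ first and read off $f=u_{x_1}u_{x_2}$. We need to change $\nabla u$ by an amount of order one while barely changing this product.

\subsection{Wrinkling a straight front}

We work in the $(\tau,\sigma)$ plane with the bilinear form $\langle a,b\rangle=a_\tau b_\tau-a_\sigma b_\sigma$, so that $4u_{x_1}u_{x_2}=\langle\nabla u,\nabla u\rangle$.

\begin{lemma}\label{lem:wrinkle}
Let $\zeta\in C_c^\infty(\R)$ with $0\le\zeta<1$. For each small $\eta>0$ there are smooth functions $\phi(\tau,\sigma)$ and $g(\sigma)$ with the following properties, where $C$ does not depend on $\eta$.
\begin{enumerate}
\item[(a)] $|\phi-\tau|\le C\eta$, and $\phi=\tau$ at distance more than $C\eta$ from $\{0\}\times\operatorname{supp}\zeta$.
\item[(b)] $|\nabla\phi|+|\phi|\,|\nabla^2\phi|\le C$.
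\item[(c)] $E=\langle\nabla\phi,\nabla\phi\rangle-1$ satisfies $\|E\|_\omega\le C\eta^2$.
\item[(d)] $\phi$ vanishes on the graph $\tau=g(\sigma)$. Moreover $g=0$ off $\operatorname{supp}\zeta$, $|g|\le C\eta$, and $\int|g'^2-\zeta^2|\le C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define wavelengths, slopes and layer widths by
\[
h_j=8^{-j},\qquad\theta_j=\eta\sqrt{\omega(h_j)},\qquad R_j=h_j/\theta_j.
\]
Since $\omega$ is not Dini, $\sum\theta_j^2=\infty$. Concavity and monotonicity give $1/8\le R_{j+1}/R_j\le1/\sqrt8$. Fix $J\ge1$ with $\theta_J\le\eta$ and $R_J\le\eta$.

\emph{Step 1: the slopes.} Set $p_J=0$ and
\[
p_{j+1}=p_j+q_j,\qquad q_j=\theta_j(1-p_j^2)\cos(8^j\sigma).
\]
As $\theta_j\le1/2$, induction shows that $|p_j|\le1$ and that $p_j$ is a trigonometric polynomial of degree at most $8^j/6$. The frequencies of $q_j$ have modulus between $\frac23 8^j$ and $\frac43 8^j$. So $q_j$ is orthogonal to $p_j$, and $(1-p_j^2)^2$ is orthogonal to $\cos(2\cdot8^j\sigma)$. Writing $\operatorname{av}$ for the mean over a period, we get
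\[
\operatorname{av}(p_{j+1}^2)-\operatorname{av}(p_j^2)=\tfrac12\theta_j^2\operatorname{av}\big((1-p_j^2)^2\big)\ge\tfrac12\theta_j^2\big(1-\operatorname{av}(p_j^2)\big)^2.
\]
Hence $\operatorname{av}(p_j^2)\to1$. Fix $J'>J$ with $\operatorname{av}(1-p_{J'}^2)\le\eta$.

Let $P_j$ be the primitive of $q_j$ with mean zero. A trigonometric polynomial $P$ satisfies $\|P'\|_\infty\le N\|P\|_\infty$ if its frequencies have modulus at most $N$ (Bernstein), and $\|P\|_\infty\le\frac{\pi}{2N}\|P'\|_\infty$ if they have modulus at least $N$ (Bohr). Thus $|q_j'|\le C/R_j$ and $|P_j|\le C\theta_jh_j$. Put $g_j=\zeta\sum_{J\le i<j}P_i$. Summing geometric series gives
\begin{equation}\label{eq:gj}
|g_{j+1}-g_j|\le C\theta_j^2R_j,\qquad|g_j|+|g_j'-\zeta p_j|\le C\eta,\qquad|g_j''|\le C/R_j.
\end{equation}
In particular $|g_j'|\le\frac12(1+\max\zeta)<1$ for small $\eta$. We take $g=g_{J'}$.

\emph{Step 2: an exact solution near each curve.} Consider the map
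\[
(d,s)\longmapsto(\tau,\sigma)=(g_j(s),s)+d\,\frac{(1,g_j'(s))}{\sqrt{1-g_j'(s)^2}}.
\]
Its $s$-derivative is $\big(1+d\,g_j''(1-g_j'^2)^{-3/2}\big)(g_j',1)$, and the scalar factor lies in $[\frac12,\frac32]$ for $|d|\le cR_j$. For these $d$ the images of the lines $d=\text{const}$ are entire graphs, which rise with $d$ at a speed bounded above and below. The map is therefore a diffeomorphism onto a region containing $\Omega_j(32)$, where
\[
\Omega_j(a)=\{|\tau-g_j(\sigma)|<a\,c_1R_j\}
\]
and $c_1>0$ depends only on $\zeta$. Let $d_j$ be the first component of the inverse map. Then $d_J=\tau$, and $\nabla d_j=(1,-g_j'(s))/\sqrt{1-g_j'(s)^2}$. Hence
\begin{equation}\label{eq:dj}
\langle\nabla d_j,\nabla d_j\rangle=1,\quad|d_j|\le C|\tau-g_j|,\quad|\nabla d_j|\le C,\quad|\nabla^2d_j|\le C/R_j.
\end{equation}
Also $d_j=\tau$ where $\sigma$ is farther than $CR_j$ from $\operatorname{supp}\zeta$.

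For small $\eta$, \eqref{eq:gj} gives
\[
\Omega_j(3)\subset\Omega_{j+1}(32),\qquad\Omega_{j+1}(1)\subset\Omega_j(2/5).
\]
On $\Omega_j(3)$ the difference $e_j=d_{j+1}-d_j$ satisfies $\langle\nabla d_j+\nabla d_{j+1},\nabla e_j\rangle=0$. It is thus constant along the integral curves of a bounded vector field along which $\tau-g_j(\sigma)$ increases at a rate bounded below. Followed in the appropriate direction, each such curve reaches the graph of $g_j$ without leaving $\Omega_j(3)$. On that graph $|e_j|=|d_{j+1}|\le C\theta_j^2R_j$, so this bound holds on all of $\Omega_j(3)$. Interpolating with $|\nabla^2e_j|\le C/R_j$ on discs of radius $\theta_jR_j$, we obtain
\begin{equation}\label{eq:ej}
|e_j|\le C\theta_j^2R_j,\qquad|\nabla e_j|\le C\theta_j\qquad\text{on }\Omega_j(2).
\end{equation}

\emph{Step 3: gluing.} Take a smooth $\chi:\R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Set
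\[
\chi_j=\chi\Big(\frac{\tau-g_j(\sigma)}{c_1R_j}\Big),\qquad\phi=\tau+\sum_{j=J}^{J'-1}\chi_je_j.
\]
Then $|\nabla\chi_j|\le C/R_j$ and $|\nabla^2\chi_j|\le C/R_j^2$. The sum telescopes: $\phi=\tau$ outside $\Omega_J(1)$, $\phi=d_j+\chi_je_j$ near $\Omega_j(1)\setminus\Omega_{j+1}(1)$ for $J\le j<J'$, and $\phi=d_{J'}$ on $\Omega_{J'}(1)$. Properties (a), (b) and (d) now follow from \eqref{eq:gj}--\eqref{eq:ej} and the choice of $J'$.

For (c) we use the identity $2\langle\nabla d_j,\nabla e_j\rangle=-\langle\nabla e_j,\nabla e_j\rangle$, which removes the term of first order in $\theta_j$. It gives $E=\sum_jE_j$, where
\[
E_j=-\chi_j(1-\chi_j)\langle\nabla e_j,\nabla e_j\rangle+2e_j\langle\nabla\chi_j,\nabla d_j+\chi_j\nabla e_j\rangle+e_j^2\langle\nabla\chi_j,\nabla\chi_j\rangle.
\]
By the bounds above,
\[
|E_j|\le C\theta_j^2=C\eta^2\omega(h_j),\qquad|\nabla E_j|\le C\theta_j/R_j=C\eta^2\omega(h_j)/h_j.
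\]
So $\|E_j\|_\omega\le C\eta^2$ by \eqref{eq:interp}. The $E_j$ vanish outside the disjoint sets $\Omega_j(1)\setminus\Omega_j(\frac12)$, so at most two of them contribute to any difference $E(x)-E(y)$. This proves (c).
\end{proof}

\subsection{Instability of the classification score}

Let $\U$ be the class of functions $u$ on $[0,1]^2$ that are smooth with $u_{x_1},u_{x_2}>0$ in $(0,1)^2$, equal a multiple of $\sqrt{x_1x_2}$ outside a compact subset of $(0,1)^2$, and for which $f_u:=u_{x_1}u_{x_2}$ has integral one. Then $f_u$ is a smooth positive density on the closed square, and $u$ is its value function \eqref{eq:var}. Indeed, $2\sqrt{f_u\gamma_1'\gamma_2'}\le\nabla u\cdot\gamma'$, with equality along integral curves of $(u_{x_2},u_{x_1})$. We write $w_u$ for the score \eqref{eq:vw} of $f_u$.

\begin{proposition}[Instability]\label{prop:unstable}
Let $\omega$ be a modulus that is not Dini. For every $u\in\U$, $z\in(0,1)^2$ and $\eps>0$ there is $\tilde u\in\U$ with
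\[
\|f_{\tilde u}-f_u\|_\omega<\eps\quad\text{and}\quad w_{\tilde u}(z)<\eps.
\]
The same holds with $w_{\tilde u}(z)>1-\eps$ in place of the last inequality.
\end{proposition}

\begin{proof}
The second claim follows from the first by exchanging the coordinates. Let $t=u(z)$, and write the level curve as $x_2=\psi(x_1)$ for $a\le x_1\le1$, with $\psi$ smooth and $\psi'<0$. Change variables by $y_1=x_1$ and $y_2=-\psi^{-1}(x_2)$, and let $\tau,\sigma$ now be the rotated coordinates of $y$. The level curve becomes $\{\tau=0\}$, and $\sigma=x_1$ along it. Write $u=\bar u(\tau,\sigma)$. Then
\[
\bar u_\sigma(0,\sigma)=0,\qquad f_u=\tfrac14y_2'(x_2)\,(\bar u_\tau^2-\bar u_\sigma^2).
\]

Take $\zeta$ supported in $(a,z_1)$ and $\phi$ as in Lemma~\ref{lem:wrinkle}, and replace $u$ near the curve by $\tilde u=\bar u(\phi(\tau,\sigma),\sigma)$. For small $\eta$ this changes $u$ only in a fixed compact subset of the coordinate patch that does not contain $z$. We have
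\[
\tilde u_\tau^2-\tilde u_\sigma^2=(\bar u_\tau^2-\bar u_\sigma^2)+\bar u_\tau^2E-2\bar u_\tau\bar u_\sigma\phi_\sigma,
\]
where the derivatives of $\bar u$ are evaluated at $(\phi,\sigma)$.

Let $\eta\to0$. The first term differs from its value at $(\tau,\sigma)$ by a function that tends to zero uniformly and has bounded gradient. The third term is $\phi\phi_\sigma$ times a smooth function of $(\phi,\sigma)$, so by (a) and (b) it too tends to zero uniformly with bounded gradient. The second term tends to zero in $\|\cdot\|_\omega$ by (b) and (c). The change of variables is smooth and $\omega(Cr)\le C\omega(r)$ for $C\ge1$, so $\|f_{\tilde u}-f_u\|_\omega\to0$. In particular $f_{\tilde u}>0$, and by connectedness both partial derivatives of $\tilde u$ remain positive.

The level curve $\{\tilde u=t\}$ is the graph of $g$, and its length element is
\[
\tfrac12\sqrt{\tilde u_\tau^2-\tilde u_\sigma^2}\,\sqrt{1-g'^2}\,d\sigma.
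\]
By (d), its length to the left of $z$ tends to $\int_{\{x_1\le z_1\}}\sqrt{1-\zeta(x_1)^2}\,d\ell_t$. This is as small as we like if $\zeta$ is close to $1$ on most of $(a,z_1)$. The length to the right of $z$ is positive and unchanged. Finally, multiply $\tilde u$ by a constant to restore total mass one. The constant tends to $1$ and does not affect the score.
\end{proof}

\subsection{Failure on every open set}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $B_1,B_2,\dots$ list the open discs in $(0,1)^2$ with rational center and radius, each occurring for infinitely many odd and infinitely many even indices. Put $u_0=2\sqrt{x_1x_2}$ and $\delta_0=\min(\eps,\frac12)$. Using Proposition~\ref{prop:unstable}, choose inductively $u_i\in\U$ with
\[
\|f_{u_i}-f_{u_{i-1}}\|_\omega\le2^{-i}\min(\delta_0,\dots,\delta_{i-1}),
\]
such that $w_{u_i}$ at the center of $B_i$ is below $1/i$ for odd $i$ and above $1-1/i$ for even $i$. The number $\delta_i>0$ is chosen after $u_i$, as described next. The limit $f=\lim f_{u_i}$ is a positive probability density with $\|f-f_{u_i}\|_\omega\le\delta_i$ for all $i\ge0$.

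Let $i$ be odd, let $z$ be the center of $B_i$, and let $t=u_i(z)$. Take $z^+=z+(b,b)$ with $b>0$ small, and then take $r\in(0,t/2)$ small. For $u=u_i$ and $\mu=f_{u_i}dx$ we can arrange that
\begin{gather}
u(z^+)>t+2r,\qquad\{y\leqq z^+:u(y)\ge t-2r\}\subset B_i,\label{eq:cert1}\\
\mu\{|u-t|\le r,\ y_1\le z_1^+\}<\tfrac1i\,\mu\{|u-t|\le r\}.\label{eq:cert2}
\end{gather}
Here \eqref{eq:cert1} holds because $u_i$ is strictly increasing in each variable. For \eqref{eq:cert2}, the coarea formula gives $f_{u_i}dx=d\ell_s\,ds$, so the ratio of the two masses tends to $w_{u_i}(z)$ as $r\to0$ and then $b\to0$.

By \eqref{eq:var}, $u$ depends continuously on $f$ in the maximum norm. The level sets of $u_i$ have area zero. We may therefore choose $\delta_i$ so that \eqref{eq:cert1} and \eqref{eq:cert2} hold for every density within $\delta_i$ of $f_{u_i}$. For even $i$ we do the same with the coordinates exchanged. From now on, $u$ and $\mu$ belong to the limit density $f$.

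\emph{Proof of (i).} Fix an odd $i$ and consider the fronts $\F_k$ with $|k/\sqrt n-t|\le r$. By \eqref{eq:cert2}, Theorem~\ref{thm:hj} and the law of large numbers, almost surely for all large $n$ the fraction of their points with $y_1\le z_1^+$ is below $1/i$. The same is then true of at least one of these fronts. Since $U_n(z^+)\ge k$, that front has a point $X\leqq z^+$, and $W_n(X)<1/i$. Also $u(X)\ge t-2r$, so $X\in B_i$ by \eqref{eq:cert1}. For even $i$ the symmetric argument gives a sample point in $B_i$ with $W_n>1-1/i$. Every open set contains one of our discs, so (i) follows.

\emph{Proof of (ii).} Fronts are antichains, so Theorem~\ref{thm:hj} for the reflected sample gives
\begin{equation}\label{eq:size}
\max_k\#\F_k\le C\sqrt n\quad\text{for large }n.
\end{equation}
Let $Y_n$ denote either $n^{-1/2}V_n$ or $W_n$. By (i) and \eqref{eq:size}, $\inf_BY_n\to0$ for every disc $B$.

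Suppose that a subsequence converges uniformly on an open set $O$, and let $n,n'$ run through it. The function $Y_n$ is constant on the half-open cells of the grid formed by the sample coordinates. So each value that it takes in $O$ is taken on a whole disc in $O$, and therefore
\[
\sup_OY_n\le\limsup_{n'\to\infty}\,\sup_O|Y_n-Y_{n'}|\longrightarrow0.
\]
For $W_n$ this contradicts (i). For $V_n$, note that $O$ contains at least $cn$ sample points, which lie on at most $C\sqrt n$ fronts. Some front has at least $c\sqrt n$ points in $O$, so $\sup_OV_n\ge c\sqrt n$, again a contradiction.

\emph{Proof of (iii).} Suppose that $v$ is a weak solution, and let $i$ be odd. Counting sample points with \eqref{eq:size} shows that $\mu\{|u-t|\le r\}\le Cr$, with $C$ independent of $i$. By \eqref{eq:cert1}, the segment of the line $x_1=z_1^+$ on which $|u-t|\le r$ lies in $B_i$, and $u$ increases by $2r$ along it. By \eqref{eq:mass} and \eqref{eq:cert2}, the integral of $v\,du$ over this segment is at most $Cr/i$. Hence $\inf_{B_i}v\le C/i$. By continuity $v\le0$ everywhere, which contradicts \eqref{eq:mass}.
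\end{proof}

\section{Convergence analysis}\label{sec:conv}

We now assume the hypotheses of Theorem~\ref{thm:limit}. We show that the random fronts lose no length to wrinkles down to a scale slightly above $n^{-1/2}$, and then count the points on a flat piece at that scale. We use three scales $r_n\ll\rho_n'\ll\rho_n$, namely
\[
r_n=n^{-1/2}\log n,\qquad\rho_n=n^{-1/2}(\log n)^{3/2},
\]
and the largest power of two $\rho_n'\le n^{-1/2}(\log n)^{5/4}$.

A Poisson process of intensity $nf$ has exactly $n$ points with probability at least $cn^{-1/2}$, and it is then distributed as $S_n$. By the Borel-Cantelli lemma, a property that fails for this process with probability $O(n^{-2})$ almost surely holds for $S_n$ for all large $n$.

\begin{lemma}\label{lem:rect}
Almost surely, for all large $n$ and all rectangles $Q\subset[0,1]^2$:
\begin{enumerate}
\item[(a)] if $R\ge r_n$ and $Q$ is contained in the disc of radius $4R$ about $y\in[0,1]^2$, then
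\[
\big|n^{-1/2}L(Q)-2\sqrt{f(y)|Q|}\big|\le CR\big(\omega(R)+\sqrt{r_n/R}\big);
\]
\item[(b)] every front has at most $C\sqrt n\,(\sqrt{|Q|}+r_n)$ points in $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $Q$, couple the Poisson process between homogeneous ones of intensities $n\inf_Qf$ and $n\sup_Qf$. Apply \eqref{eq:conc} to chains and antichains with $s=C\sqrt n\,(|Q|^{1/4}\sqrt{r_n}+r_n)$. For large $C$ the failure probability is $O(n^{-10})$. Take a union bound over the $O(n^8)$ rectangles with corners in $n^{-2}\Z^2$. Rounding any other rectangle inward and outward to this grid changes $\sqrt{|Q|}$ by $O(1/n)$.
\end{proof}

\subsection{One-sided regularity of the fronts}

Let $S$ be a finite set in which no two points share a coordinate. The \emph{staircase} of a nonempty front $\F_k$ is the boundary of $\F_k+[0,\infty)^2$. It is a graph $\tau=g(\sigma)$ with slopes $\pm1$, whose local minima are the points of $\F_k$. Let $H(x)$ be the length of a longest chain strictly below $x$. Then $H=k-1$ on the whole staircase.

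A \emph{geodesic to $y$} is a polygonal path that arrives from infinity in the direction $(1,1)$, visits a chain realizing $H(y)$, and ends at $y$. It increases strictly in both coordinates. For $z\leqq x$,
\begin{equation}\label{eq:dpp}
H(x)\ge H(z)+L([z,x)),\quad\text{with equality if $z$ is on a geodesic to $x$.}
\end{equation}

\begin{lemma}\label{lem:cone}
Let $y$ be the point of a staircase $g$ over $\sigma$, and let $z=y-R(1+\beta,1-\beta)$ lie on a geodesic to $y$. Let $\alpha>0$, $0\le e\le R$ and $0<h_0\le R/2$. Suppose that
\[
\big|\alpha^{-1}L([z,x))-2\sqrt{|[z,x)|}\big|\le e
\]
for all points $x\geqq z$ of the staircase over $[\sigma-h_0,\sigma+h_0]$. Then
\[
g(\sigma+h)-g(\sigma)\le\beta h+\frac{h^2}{2R}+2e\qquad\text{for }|h|\le h_0.
\]
\end{lemma}

\begin{proof}
Let $x$ be the point over $\sigma+h$, and put $b=g(\sigma+h)-g(\sigma)$. If $x\geqq z$, then \eqref{eq:dpp} and $H(x)=H(y)$ give $L([z,x))\le L([z,y))$. Hence $\sqrt{|[z,x)|}\le R\sqrt{1-\beta^2}+e$, and so
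\[
(R+b)^2-(\beta R+h)^2=(x_1-z_1)(x_2-z_2)\le R^2(1-\beta^2)+3Re.
\]
If $x\geqq z$ fails, exactly one factor is negative, because $R+b>0$, and the inequality still holds. Expanding it gives the claim.
\end{proof}

Define the normalized differences
\[
D_\rho g(\sigma)=\frac{g(\sigma+\rho)-g(\sigma)}{\rho},\qquad\Delta_\rho g(\sigma)=\frac{g(\sigma+\rho)-2g(\sigma)+g(\sigma-\rho)}{\rho}.
\]
Lemma~\ref{lem:cone} bounds $\Delta_\rho g$ only from above, as it must, since level curves have corners at shocks. The next lemma shows that this is enough. We write $I^\rho=I+[-\rho,\rho]$.

\begin{lemma}\label{lem:energy}
Let $I$ be an interval of length at most $1$, let $\rho_*<\rho_0\le\frac12$ be powers of two, and let $g$ be $1$-Lipschitz on $I^{2\rho_0}$. Suppose that $\Delta_\rho g\le\theta(\rho)$ on $I^{3\rho}$, with $\theta(\rho)\ge0$, for each power of two $\rho\in[\rho_*,\rho_0)$. Then, summing over these $\rho$,
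\[
\int_I(D_{\rho_*}g)^2\le\int_I(D_{\rho_0}g)^2+\int_{I^{\rho_0}}(\Delta_{\rho_0}g)^2+\rho_0+C\sum_\rho\theta(\rho)^2.
\]
\end{lemma}

\begin{proof}
Let $a(\rho)=\|\Delta_\rho g\|_{L^2(I^\rho)}$ and $P=\theta(\rho)-\Delta_\rho g\ge0$. Direct expansion gives
\[
P(\sigma-\rho)+2P(\sigma)+P(\sigma+\rho)=4\theta(\rho)-2\Delta_{2\rho}g(\sigma).
\]
Since $P\ge0$, the squared $L^2(I^{2\rho})$ norm of the left side is at least $6\|P\|_{L^2(I^\rho)}^2$. So $\sqrt6\,a(\rho)\le2a(2\rho)+C\theta(\rho)$, and hence $a(\rho)^2\le\frac34a(2\rho)^2+C\theta(\rho)^2$. Summing,
\[
\sum_\rho a(\rho)^2\le3a(\rho_0)^2+C\sum_\rho\theta(\rho)^2.
\]
On the other hand,
\[
\tfrac12\big(D_\rho g(\sigma)^2+D_\rho g(\sigma+\rho)^2\big)=D_{2\rho}g(\sigma)^2+\tfrac14\Delta_\rho g(\sigma+\rho)^2.
\]
As $|D_\rho g|\le1$, integration gives $\int_I(D_\rho g)^2\le\int_I(D_{2\rho}g)^2+\frac14a(\rho)^2+\rho$. Sum this over $\rho$.
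\end{proof}

\begin{proposition}[Convergence of Slopes]\label{prop:slopes}
On the almost sure events of Theorem~\ref{thm:hj} and Lemma~\ref{lem:rect}, the following holds. Let $k_n/\sqrt n\to t\in(0,t_*)$, let $g_n$ be the staircase of the front $\F_{k_n}$ of $S_n$, and let $g=g_t$. Then $g_n\to g$ uniformly and $D_{\rho_n'}g_n\to g'$ in $L^2$ on every compact interval $I\subset I_t$.
\end{proposition}

\begin{proof}
Uniform convergence follows from Theorem~\ref{thm:hj} and \eqref{eq:growth}. In particular, over a neighborhood of $I$ the staircases stay away from the boundary of the square. Fix a small power of two $\rho_0$. For $\rho_n'\le\rho\le\rho_0$ put
\[
\theta_n(\rho)^2=\omega(\sqrt\rho)+\rho+\sqrt{r_n/\rho},\qquad R=\rho/\theta_n(\rho).
\]
For large $n$, $\theta_n(\rho)$ is small and $2\rho\le R\le\sqrt\rho$. By Lemma~\ref{lem:rect}(a), we may apply Lemma~\ref{lem:cone} with $\alpha=\sqrt{nf(y)}$, $h_0=\rho$ and $e=CR\,\theta_n(\rho)^2$. Adding its conclusions for $h=\pm\rho$ gives, near $I$,
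\begin{equation}\label{eq:onesided}
\Delta_\rho g_n\le\rho/R+4e/\rho\le C\theta_n(\rho).
\end{equation}
Since $r_n/\rho_n'\to0$, Lemma~\ref{lem:energy} yields
\[
\limsup_{n\to\infty}\int_I(D_{\rho_n'}g_n)^2\le\int_I(D_{\rho_0}g)^2+\int_{I^{\rho_0}}(\Delta_{\rho_0}g)^2+C\rho_0+C\int_0^{\sqrt{\rho_0}}\frac{\omega(r)}r\,dr.
\]
As $\rho_0\to0$ the right side tends to $\int_Ig'^2$, because $g$ is Lipschitz and $\omega$ is Dini. Uniform convergence and the Lipschitz bound imply that $D_{\rho_n'}g_n\to g'$ weakly in $L^2(I)$. The convergence is therefore strong.
\end{proof}

\subsection{Counting the points on a flat staircase}

The next lemma makes no assumption on the points outside a box. This allows us to apply it to all fronts at once.

\begin{lemma}\label{lem:flat}
For each $\eta\in(0,1)$ there are $A,\delta,c>0$ with the following property. For every large $T$ there is a set $\mathcal B$ of configurations in $\Lambda=[-2AT,2AT]^2$ that has probability at most $e^{-cT}$ under the Poisson process of unit intensity. Let $S$ be any finite set without shared coordinates such that $S\cap\Lambda\notin\mathcal B$. If the staircase of a front of $S$ satisfies $|g|\le\delta T$ on $[-T,2T]$, then the number $N$ of points of that front with $0\le\sigma\le T$ satisfies $|N-T|\le\eta T$.
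\end{lemma}

\begin{proof}
We choose $\kappa>0$ small in terms of $\eta$, then $A$ large, and then $\delta\ll\kappa$. Put $\lambda=1+\kappa$ and $o=-AT(1,\lambda)$. Add sources and sinks on the sides of the quadrant with corner $o$, and define $G$ as in (B). By \eqref{eq:conc}, the Burke property, Poisson tail bounds and monotonicity, the following hold outside an event of probability $e^{-cT}$:
\begin{itemize}
\item $|L(Q)-2\sqrt{|Q|}|\le\delta T$ for all rectangles $Q\subset\Lambda$;
\item the number of sinks in each segment in $\Lambda$ is within $\delta T$ of its mean;
\item $|G(x)-\lambda(x_1-o_1)-\lambda^{-1}(x_2-o_2)|\le\delta T$ for all $x\in\Lambda$ in the open quadrant.
\end{itemize}
Assume these bounds. Take a staircase as in the statement, and let $\Sigma\subset[-2T,2T]^2$ be its part over $[0,T]$.

\emph{Step 1: for $x\in\Sigma$, a chain realizing $G(x)$ contains a source.} We have $G(x)\ge(\lambda+1)AT-CT$ with $C$ absolute. Splitting at the last sink, we see that a chain without sources has length at most
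\[
(A+2)T\max_{0\le s\le\lambda}\big(s/\lambda+2\sqrt{\lambda-s}\big)+2\delta T=2\sqrt\lambda\,(A+2)T+2\delta T.
\]
This is smaller when $A$ is large, since $2\sqrt\lambda<\lambda+1$.

\emph{Step 2: a geodesic of $S$ to $y\in\Sigma$ enters the quadrant through its vertical side.} Let $z=y-R(1+\beta,1-\beta)$ be the entry point, so that $2R\ge(A-2)T$. Lemma~\ref{lem:cone} with $\alpha=1$, $e=\delta T$ and $h=\pm T$ gives $|\beta|\le4\delta+1/(A-2)$. If $z$ were on the horizontal side, we would have $y_2-z_2\ge(\lambda A-2)T$ and $y_1-z_1\le(A+2)T$. Then $|\beta|\ge(\kappa A-4)/((\lambda+1)A)\ge\kappa/4$, a contradiction.

\emph{Step 3: $G$ varies little along $\Sigma$.} Let $x,y\in\Sigma$ with $\sigma(x)<\sigma(y)$. Follow a chain realizing $G(x)$ by a polygonal path from its last source to $x$. By Steps 1 and 2, this path meets a geodesic to $y$ at a point $\xi$ of the open quadrant. From \eqref{eq:dpp} and $H(x)=H(y)$ we get $L([\xi,x))\le L([\xi,y))$. Hence
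\[
G(x)=G(\xi)+L([\xi,x))\le G(\xi)+L([\xi,y))\le G(y).
\]
Thus $G$ is monotone along $\Sigma$. Its total variation there is at most $(\lambda-\lambda^{-1})T+C\delta T\le3\kappa T$.

\emph{Step 4: counting antichains.} The $N$ points lie in the square
\[
Q=[-\delta T,(1+\delta)T]\times[-(1+\delta)T,\delta T],
\]
whose side is $s=(1+2\delta)T$. Each straight piece of $\Sigma$ has $\sigma$-extent at most $2\delta T$. So the part of $\Sigma$ between the first and the last of these points has Euclidean length at least $2(1-8\delta)T$.

Call an antichain in $Q$ \emph{quiet} if its staircase, between its first and last points, has at least this length and carries total variation of $G$ at most $3\kappa T$. We have shown that our $N$ points form a quiet antichain. This property involves only $S\cap\Lambda$, the sources and the sinks.

Adding a fixed antichain to the Poisson process does not change $G$ on the staircase of that antichain, since none of the added points is strictly below a point of the staircase. By (B) and Chernoff's bound, the added antichain is quiet with probability at most
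\[
\kappa^{-3\kappa T}\exp\big(-2(1-\kappa)(1-8\delta)T/\lambda\big)\le\exp\big(-2T+C\kappa\log(1/\kappa)T\big).
\]
The antichains in $Q^N$ have volume $s^{2N}/N!$. By the multivariate Mecke formula~\cite[Chapter 4]{lp}, the expected number of quiet antichains of $N$ Poisson points is at most $s^{2N}/(N!)^2$ times the last bound. If $Z$ is Poisson with mean $s$, then
\[
\sum_{|N-T|>\eta T}\frac{s^{2N}}{(N!)^2}\le e^{2s}\,\P(|Z-T|>\eta T)^2\le4e^{2s-c_0\eta^2T},
\]
with $c_0>0$ absolute. For small $\kappa$, a quiet antichain with $|N-T|>\eta T$ therefore exists with probability at most $e^{-cT}$.

Let $\mathcal B$ consist of the configurations in $\Lambda$ given which, with conditional probability one, either one of the three initial bounds fails or such an antichain exists. Then $\mathcal B$ has probability at most $2e^{-cT}$. For any other configuration, some choice of sources and sinks makes the argument above valid. Decreasing $c$ completes the proof.
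\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: freezing the density.} For $y\in(0,1)^2$ and $|p|<1$, define the order preserving map
\[
\Phi_{y,p}(x)=\sqrt{nf(y)}\left(\sqrt{\tfrac{1-p}{1+p}}\,(x_1-y_1),\ \sqrt{\tfrac{1+p}{1-p}}\,(x_2-y_2)\right).
\]
It takes the segment from $y$ with slope $d\tau/d\sigma=p$ and $\sigma$-extent $\rho_n$ to the segment $\{\tau=0,\ 0\le\sigma\le T\}$, where $T=\rho_n\sqrt{nf(y)(1-p^2)}$.

Fix a rational $\eta\in(0,1)$, and suppose that $y\in[\eta,1-\eta]^2$ and $|p|\le1-\eta$. Then $T$ is of order $(\log n)^{3/2}$. The image of the Poisson process of intensity $nf$ has intensity $1+q$ on $\Lambda$, with $|q|\le C\omega(\rho_n)$. Its likelihood ratio with respect to the unit process has second moment $\exp\int_\Lambda q^2$. By Cauchy-Schwarz, its restriction to $\Lambda$ lies in $\mathcal B$ with probability at most
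\[
\exp\big(-\tfrac12cT+C\omega(\rho_n)^2T^2\big).
\]
The Dini condition gives $\omega(r)\log(1/r)\le C$, so $\omega(\rho_n)^2T^2\le C\log n$. The probability thus decays faster than any power of $n$. Almost surely, then, for each rational $\eta$ and all large $n$, Lemma~\ref{lem:flat} applies to $\Phi_{y,p}(S_n)$ for all such $y\in n^{-1}\Z^2$ and $p\in n^{-1}\Z$. We work on this event and on those of Theorem~\ref{thm:hj} and Lemma~\ref{lem:rect}.

\emph{Step 2: convergence of each front.} Let $\nu_{n,k}$ be the counting measure of $\F_k$ divided by $\sqrt n$. We claim that
\begin{equation}\label{eq:front}
\nu_{n,k_n}\to\ell_t\ \text{ weakly whenever }k_n/\sqrt n\to t.
\end{equation}
It suffices to prove this along a further subsequence of any given subsequence. Suppose first that $0<t<t_*$, and use the notation of Proposition~\ref{prop:slopes}. We have
\[
g_n(\sigma+h)-g_n(\sigma)=\int_\sigma^{\sigma+h}D_{\rho_n'}g_n+O(\rho_n').
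\]
By that proposition and the continuity of translation in $L^1$,
\begin{equation}\label{eq:flat}
\rho_n^{-1}\sup_{|h|\le3\rho_n}\big|g_n(\sigma+h)-g_n(\sigma)-g'(\sigma)h\big|\longrightarrow0
\end{equation}
in $L^1(I)$. Along a subsequence, \eqref{eq:flat} holds for almost every $\sigma\in I_t$.

Fix such a $\sigma$, and let $N_n(\sigma)$ count the points of $\F_{k_n}$ over $[\sigma,\sigma+\rho_n]$. We show that
\begin{equation}\label{eq:local}
\frac{N_n(\sigma)}{\sqrt n\,\rho_n}\longrightarrow\sqrt{f\,(1-g'(\sigma)^2)},
\end{equation}
with $f$ evaluated at the point of the level curve over $\sigma$. If $|g'(\sigma)|=1$, the points lie in a rectangle of area $o(\rho_n^2)$, and Lemma~\ref{lem:rect}(b) gives \eqref{eq:local}.

Otherwise, take the grid values $y$ and $p$ nearest to the point of the staircase over $\sigma$ and to $g'(\sigma)$. By \eqref{eq:flat}, the image of the staircase under $\Phi_{y,p}$ has height $o(T)$ over $[-T,2T]$. By Step 1, applied with arbitrarily small $\eta$, the image front has $(1+o(1))T$ points over $[0,T]$. The corresponding part of the original staircase differs from the part over $[\sigma,\sigma+\rho_n]$ by two arcs of length $o(\rho_n)$. These contain $o(T)$ points by Lemma~\ref{lem:rect}(b). This proves \eqref{eq:local}.

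The left side of \eqref{eq:local} is bounded, again by Lemma~\ref{lem:rect}(b). Integrating over any compact interval $I\subset I_t$ gives $\nu_{n,k_n}\{\sigma\in I\}\to\ell_t\{\sigma\in I\}$. Since $g_n\to g$ and the fronts accumulate only on $\{u=t\}$, we obtain \eqref{eq:front} for test functions supported in $(0,1)^2$. For such test functions \eqref{eq:front} is immediate when $t\notin(0,t_*)$, since the level set then misses the open square. Finally, by Lemma~\ref{lem:rect}(b) the $\eps$-neighborhood of the boundary has $\nu_{n,k}$-mass at most $C(\sqrt\eps+r_n)$. This proves \eqref{eq:front}.

\emph{Step 3: the limit of $V_n$.} Let $x^n\to x$ in $[0,1]^2$ and put $k_n=U_n(x^n)$. Then $k_n/\sqrt n\to u(x)$. As $\ell_{u(x)}$ charges no vertical line, \eqref{eq:front} gives $n^{-1/2}V_n(x^n)\to v(x)$. This holds for every convergent sequence in a compact set, so $v$ is continuous and the convergence is uniform.

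\emph{Step 4: the equation.} For a rectangle $Q$ we have
\[
n^{-1}\#(S_n\cap Q)=\int_0^\infty\nu_{n,\lceil t\sqrt n\rceil}(Q)\,dt.
\]
By the law of large numbers and bounded convergence, $\mu(Q)=\int\ell_t(Q)\,dt$. Split $\partial Q$ into the two increasing paths from its lower left corner to its upper right corner. For almost every $t$ between the values of $u$ at these corners, each path meets $\{u=t\}$ once. The value of $v$ at the point on the lower path exceeds its value at the point on the upper path by $\ell_t(Q)$. For $t$ outside that range $\ell_t(Q)=0$. Integrating in $t$ gives \eqref{eq:weak}. Also $v=0$ on the top side by \eqref{eq:growth}. So $v$ is a weak solution, and it is unique by Lemma~\ref{lem:mass}.

\emph{Step 5: the limit of $W_n$.} By \eqref{eq:front} and the argument of Step 3, it remains only to show that $\ell_t\ne0$ for $0<t<t_*$. Suppose instead that $g=g_t$ has $|g'|=1$ almost everywhere. At both ends of $I_t$ we have $g(\sigma)=1-|\sigma|$, whereas $g(0)<1$. So $g'=-1$ at some point to the left of $0$ and $g'=1$ at some point to the right. Between them $g$ has a local minimum $\sigma_0$.

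Letting $n\to\infty$ in \eqref{eq:onesided} gives $\Delta_\rho g\le C(\omega(\sqrt\rho)+\rho)^{1/2}$ near $\sigma_0$ for small $\rho$. Hence $0\le g(\sigma_0\pm\rho)-g(\sigma_0)=o(\rho)$. The functions
\[
\tilde g_i(h)=2^i\big(g(\sigma_0+2^{-i}h)-g(\sigma_0)\big)
\]
therefore tend to zero locally uniformly. Apply Lemma~\ref{lem:energy} to $\tilde g_i$ with $I=[0,1]$ and $\rho_0=\frac12$, and let $\rho_*\to0$. By the Dini condition, the sum in that lemma is a tail of a convergent series. We obtain $1=\int_0^1\tilde g_i'^2\le\frac12+o(1)$ as $i\to\infty$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:con}

For independent samples from positive densities on the square, the transport equation of~\cite{aco} gives the uniform limit of the ranks within Pareto fronts for every density with a given modulus exactly when that modulus is Dini. For any other modulus the limit can fail in every open set, although the Pareto depth still converges uniformly. The continuum limit used for classification thus needs more regularity than the one used for detection.

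Our results leave the following questions open.

\begin{enumerate}
\item Theorem~\ref{thm:counter} does not say how many sample points have exceptional ranks. It does not rule out convergence in the averaged $\ell_1$ norm, also considered in~\cite{aco}, for every positive continuous density.
\item Proposition~\ref{prop:unstable} concerns the continuum score, and shows that uniform accuracy of a density estimate cannot by itself control that score. It does not decide whether the particular histogram and upwind schemes of~\cite{aco} are consistent.
\item Lemma~\ref{lem:flat} relies on independent points and on the planar Burke property. We do not know the threshold for the dependent pairs used in anomaly detection, or for the higher dimensional equations proposed in~\cite{aco}.
\end{enumerate}

\end{document}
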